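# When Does the Parallel Bottleneck Find Independent Aspects?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *parallel bottleneck* compresses a variable into several systems of clusters, in the hope that the systems will capture independent aspects of the data. We ask whether this happens when the data really consist of $n$ independent aspects. For identically distributed noisy aspects with a unique bottleneck solution, and systems with a bounded number of clusters, we show that there are exactly two possibilities. If the solution for one aspect factors into admissible systems, then every global optimum separates the aspects, and a binary system depends on at most one of them. Otherwise, separating the aspects loses $\Omega(n)$ nats, and every near-optimal solution contains a system that depends on $\Omega(n/\log n)$ aspects. For almost every source, at large $\beta$, the second case occurs exactly when an aspect has more values than a system has clusters. We also give a source on which any penalty for dependence between the systems turns the first case into the second.

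## 1 Introduction

A data set can often be partitioned in several unrelated ways. Documents have a topic and a style, and tissues have a type and a disease state. To find such partitions together, Friedman, Mosenzon, Slonim and Tishby [4] introduced the *parallel bottleneck*, one of their multivariate extensions of the information bottleneck (IB) [17]. Several variables $T_1,\ldots,T_k$, which we call *units*, are drawn independently given the input. Each pays for the information it holds about the input, and they are rewarded for what they jointly predict. The construction was proposed as an analogue of independent component analysis (ICA).

Linear ICA comes with a guarantee: independent non-Gaussian sources are recovered [3]. No such guarantee holds for general nonlinear mixtures [7, 10], and positive results use additional structure, such as a second view [6]. The results closest to our question concern variational autoencoders, whose latent coordinates are also independent given the input. Rolínek et al. [16] and Reizinger et al. [15] show that this constraint favors decoders with orthogonal Jacobian columns. Their analyses treat Gaussian units, through a linearization or a near-deterministic limit. We know of no earlier result that determines when the exact optima of the parallel bottleneck recover independent aspects.

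In this paper we consider the most favorable situation. The input and the target consist of $n$ independent copies of a pair $(A,B)$, and arbitrarily many units are available, each with at most $q$ values. Our main result is a dichotomy, decided by the ordinary IB solution $W$ for a single pair. If $W$ can be assembled from admissible units, then all optima separate the aspects. This requires no asymmetry between the aspects and no limit in $\beta$. If it cannot, then the objective drives units to mix nearly linearly many aspects.

For a concrete case, take binary units and aspects observed through symmetric noise, with $\beta$ large. Two-valued aspects are recovered exactly. For four-valued aspects one might expect two units per aspect. In fact, in any near-optimal solution, all the units that depend on $o(n/\log n)$ aspects together carry a vanishing fraction of the information.

The dichotomy resembles the question of when uncoded transmission is optimal [5]. Its quantitative side is related to source coding under locality constraints [12, 13], and our upper bound uses the familiar division into blocks [12]. In those coding problems every output bit is charged in full. Here a noisy unit pays only for its information. A local solution can therefore be exactly optimal, and a lower bound must handle arbitrarily many arbitrarily weak units.

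## 2 The Parallel Bottleneck

Logarithms are natural. An *aspect* is a pair $(A,B)$ of finite random variables with $P(a,b)>0$ for all $a,b$. We write $p$ for the distribution of $A$ and $|A|$ for its number of values. The source is $\mathbf A=(A_1,\ldots,A_n)$, $\mathbf B=(B_1,\ldots,B_n)$, where the pairs $(A_i,B_i)$ are independent copies of $(A,B)$.

Fix $q\ge2$. A *parallel encoder* is a finite family $\mathbf T=(T_1,\ldots,T_k)$ of units, each with at most $q$ values, such that
$$P(\mathbf T\mid\mathbf A,\mathbf B)=\prod_jP(T_j\mid\mathbf A).$$
Its multi-information $\mathcal I(\mathbf T)=\sum_jH(T_j)-H(\mathbf T)$ satisfies
$$\sum_jI(T_j;\mathbf A)=I(\mathbf T;\mathbf A)+\mathcal I(\mathbf T).\tag{1}$$
For fixed $\beta>0$ and $\lambda\ge0$ we minimize
$$\mathcal L_\lambda=I(\mathbf T;\mathbf A)-\beta I(\mathbf T;\mathbf B)+\lambda\,\mathcal I(\mathbf T).$$
The choices $\lambda=1$ and $\lambda=1+\beta$ give the two parallel Lagrangians of [4, Example 6.1]. The last term is also the total correlation penalty used in autoencoders [2]. Note that $\mathcal L_\lambda$ is unchanged by arbitrary relabelings of the values of $\mathbf A$ and of $\mathbf B$. Thus, the objective is not told what the aspects are.

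A unit *reads* aspect $i$ if $P(T_j\mid\mathbf a)$ depends on $a_i$. Its *fan-in* is the number of aspects it reads.

Let $L^*$ be the minimum of $I(U;A)-\beta I(U;B)$ over all channels $P(U\mid A)$. The *excess* of a parallel encoder is
$$\mathcal E_\lambda=\mathcal L_\lambda-nL^*.$$
The IB optimum is additive over independent pairs [18], so $\mathcal E_\lambda\ge\mathcal E_0\ge0$.

## 3 Products of Experiments

We identify a channel $P(U\mid A)$ with the law of its posterior $P(A\mid U)$, and call this law an *experiment*. The experiments form the weakly compact set $\mathcal M$ of probability measures on the simplex with mean $p$. The functions
$$I(U)=I(U;A),\qquad e(U)=I(U;A)-\beta I(U;B)-L^*$$
are continuous and affine on $\mathcal M$. An experiment is *trivial* if $I(U)=0$.

**Assumption.** *The function $e$ has a unique minimizer $W\in\mathcal M$.*

We make this assumption throughout. Proposition 5.1 verifies it for all large $\beta$ whenever the distributions $P(B\mid a)$ are distinct. By compactness, $e(U)\to0$ implies $U\to W$.

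**Proposition 3.1:** *$W$ has finitely many posteriors $\rho_1,\ldots,\rho_\kappa$. They are linearly independent and strictly positive.*

We call $t=1,\ldots,\kappa$ the *clusters* of $W$ and write $w_t$ for their probabilities. We set $r_t=\rho_t/p$ and $R=I(W)$. As a channel, $W(t\mid a)=w_tr_t(a)$.

The *product* $U\otimes V$ is the experiment that observes $U$ and $V$, drawn independently given $A$. The two posteriors $(\rho,\rho')$ then have density $z=\sum_a\rho(a)\rho'(a)/p(a)$ with respect to the product of their laws, and the combined posterior is $\rho\rho'/(pz)$. Hence the product is continuous on $\mathcal M\times\mathcal M$. Also, $I(U\otimes V)\le I(U)+I(V)$.

We call $U$ a *divisor* of $W$ if $U\otimes V=W$ for some $V$. We call $W$ *prime* if it is not a product of two nontrivial experiments.

**Definition 3.2:** $W$ *splits* if $W=U_1\otimes\cdots\otimes U_s$, where each $U_j$ has at most $q$ values and, in case $\lambda>0$, the $U_j$ are also marginally independent.

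Equivalently, some parallel encoder has zero excess when $n=1$. This always holds if $\kappa\le q$. For prime $W$ it holds only then.

## 4 Characterization of the Optima

We say that a parallel encoder is *separated* if every unit $T_j$ has functions $U_{j1},\ldots,U_{jn}$ with the following properties:

- Together they are a sufficient statistic of $T_j$ for $\mathbf A$.
- They are independent given $\mathbf A$, and $U_{ji}$ reads only aspect $i$.
- For every $i$ we have $U_{1i}\otimes\cdots\otimes U_{ki}=W$.

A variable with $q$ values has at most $\log_2q$ independent nonconstant functions. A separated encoder therefore has fan-in at most $\log_2q$. For $q\le3$ each unit reads at most one aspect, while a larger unit may store several single-aspect descriptions side by side.

**Theorem 4.1:** *Fix $P(A,B)$, $\beta$, $\lambda$ and $q$.*

*(a) If $W$ splits, then for every $n$ the minimal excess is zero, and every minimizer is separated.*

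*(b) If $W$ does not split, there are constants $c,C>0$ such that, for all $1\le m\le n$,*
$$c\,\frac nm\ \le\ \inf\{\mathcal E_\lambda:\text{every unit has fan-in at most }m\}\ \le\ C\,\frac nm\log(2m).$$
*In particular, every encoder within $C\log(2n)$ of the infimum of $\mathcal L_\lambda$ has a unit of fan-in at least $cn/(2C\log(2n))$.*

All proofs are in Appendix A. The constants do not depend on the number of units. The constructions use at most $(\kappa+1)n$ units, so the theorem also holds for any prescribed $k\ge(\kappa+1)n$.

Part (a) comes from unique factorization. Multiplying experiments multiplies the generating polynomials of their log-likelihoods. Independent aspects use disjoint sets of variables, and no irreducible factor can involve two of these sets.

For part (b), we hold all aspects but one fixed. The units then form a product of experiments on the remaining aspect. If the excess is much smaller than $n/m$, this product is usually close to $W$, and in the limit we obtain a factorization. Most of the work goes into showing that the factors are marginally independent when $\lambda>0$. This is not automatic, because conditioning on the other aspects can make independent units dependent.

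When $W$ is prime, mixing affects essentially the whole representation.

**Theorem 4.2:** *Assume that $W$ is prime and $\kappa>q$. Consider any sequence of integers $n,m\ge1$ and parallel encoders with $m\mathcal E_0/n\to0$. Let $J$ be the set of units of fan-in at most $m$. Then*
$$\frac1nI(\mathbf T;\mathbf A)\to R>0,\qquad\frac1nI(\mathbf T_J;\mathbf A)\to0.$$
*This applies, for every $m=o(n/\log n)$, to all encoders within $O(\log n)$ of the infimum of $\mathcal L_\lambda$.*

## 5 Examples

We write $P_a=P(B\mid a)$ and assume that $B$ has at least two values.

**Proposition 5.1:** *If the $P_a$ are distinct, then for all large $\beta$ the minimizer $W$ is unique and has one cluster $t$ for each value of $A$. As $\beta\to\infty$,*
$$\beta^{-1}\log\rho_t(a)\to-D(P_a\|P_t).$$
*Moreover, $W$ is prime for all large $\beta$ unless there are $t_1,\ldots,t_4$, with $t_1\notin\{t_2,t_3\}$, for which*
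$$D(P_a\|P_{t_1})+D(P_a\|P_{t_4})-D(P_a\|P_{t_2})-D(P_a\|P_{t_3})\tag{2}$$
*does not depend on $a$. The sources admitting such a relation have Lebesgue measure zero.*

Thus, for almost every source and all large $\beta$, the parallel bottleneck separates the aspects for every $n$ if and only if $|A|\le q$.

**Example 5.2:** If $A$ is binary, then $\kappa\le2$ by Proposition 3.1. The aspects are therefore recovered at every $\beta$ at which $W$ is unique. The noise between $A$ and $B$ is essential. If $B=A$ is a uniform bit and $\beta>1$, every invertible linear transformation of the $n$ bits is a minimizer.

**Example 5.3:** Let $A$ be uniform on $s$ values. Let $B$ equal $A$ with probability $\alpha\in(0,1)$, and be an independent uniform value otherwise. Then $D(P_a\|P_t)$ is a positive multiple of $1\{a\ne t\}$. Expression (2) sums to zero over $a$ and is negative at $a=t_1$, so $W$ is prime for large $\beta$. Theorem 4.2 applies whenever $s>q$, including the case $s=4$, $q=2$ of the introduction.

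**Example 5.4:** Let $q=2$, let $A$ be uniform on $\{-1,0,1\}$, and let $B=\pm1$ with $E[B\mid A]=A/2$. For large $\beta$ the minimizer is unique, and hence symmetric under a change of sign. Since $P_a$ is affine in $a$, the self-consistent equations (Eq. (9) below) give
$$W(t\mid a)=\frac{c_tz^t}{c_1z^{-1}+c_0+c_1z},\qquad z=e^{\sigma a},\quad t\in\{-1,0,1\},$$
with $\sigma>0$ and $c_{-1}=c_1$. As $W(0\mid0)\to1$, eventually $c_0>2c_1$. The denominator then equals $c_1z^{-1}(z+\xi)(z+1/\xi)$ for some $\xi>0$. So $W$ is the product of two binary units with success probabilities $z/(z+\xi)$ and $z/(z+1/\xi)$, and it splits when $\lambda=0$.

On the other hand, the log-likelihood ratio of any two clusters is affine in $a$. The same must hold for the two values of a binary divisor, so a nontrivial binary divisor has a strictly monotone success probability. Any binary factorization needs at least two such units, and any two are correlated. Hence $W$ does not split when $\lambda>0$.

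For this source, all optima separate the aspects when there is no independence penalty. With any positive penalty, they must mix $\Omega(n/\log n)$ aspects.

## 6 Discussion

We showed that whether the parallel bottleneck finds independent aspects is decided by a factorization property of a single aspect. Recovery comes from the independence of the units *given the input*, that is, from the network $G_{in}$ of [4]. The penalty on their marginal dependence plays no part in it. Indeed, the sources that split for $\lambda>0$ also split for $\lambda=0$, and Example 5.4 shows that the converse fails.

The results also bear on model selection. If $W$ is prime, adding more units does not compensate for giving each unit too few clusters.

Several questions remain. Our two bounds differ by a factor of $\log m$. The constant $c$ comes from compactness and may be small, so we do not know how many aspects are needed before mixing appears. We have not treated sources with several IB minimizers, nor the local optima reached by iterative algorithms.

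## A Proofs

### A.1 Divisors of $W$

**Proof of Proposition 3.1:** Suppose a bounded function $g$ satisfies $\int g(\rho)\rho\,dW=0$. For small $\epsilon$, the measures $(1\pm\epsilon g)W$ lie in $\mathcal M$. Both minimize the affine function $e$, so $g=0$ almost surely. Thus the linear map $g\mapsto\int g\rho\,dW$ is injective on $L^\infty(W)$, and $W$ is carried by at most $|A|$ linearly independent points.

If $W(t\mid a)=0$, move mass $\epsilon$ to this entry from a positive entry with the same $a$. This changes $I(W;A)$ by $p(a)\epsilon\log\epsilon+O(\epsilon)$. It changes $I(W;B)$ by $O(\epsilon)$, since all $P(t,b)$ are positive. This contradicts optimality. ∎

Fix a value $a^0$ of $A$. To a positive posterior $\rho$ we associate the log-likelihood vector
$$v(\rho)=\left(\log\frac{\rho(a)p(a^0)}{\rho(a^0)p(a)}\right)_a.$$
It determines $\rho$, and it adds under products of experiments. We write $v(t)$ for $v(\rho_t)$.

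**Lemma A.1:** *There is $\eta>0$ with the following property. Suppose that $U_1\otimes\cdots\otimes U_k\otimes V\to W$ along a sequence in which $k$ may vary. Call $U_j$ strong if $I(U_j)\ge\eta$, and weak otherwise. Then eventually at most $\kappa-1$ of the $U_j$ are strong, and the information of the product of the weak ones tends to zero.*

**Proof:** Suppose $U\otimes V=W$. The posteriors of $U$ and $V$ are almost surely positive, since those of $W$ are. Given $A=a^0$, their log-likelihood vectors are independent and their sum has $\kappa$ values. So both have finite support.

Choose a linear functional that separates the points of these supports. Its maximum on the sum is attained only when both summands are maximal, and likewise for its minimum. If $U$ is nontrivial, its vector therefore has two atoms of probability at least $\min_tW(t\mid a^0)$. These atoms differ by some nonzero $v(t)-v(t')$. Hence nontrivial divisors cannot approach the trivial experiment, and we can choose $\eta$ so that all of them have information at least $3\eta$.

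By compactness and continuity, every limit point of subproducts of the $U_j$ is a divisor. So, for fixed $\epsilon\in(0,\eta)$, eventually no subproduct has information in $[\epsilon,2\eta]$. Multiply the weak factors one at a time. Each raises the information by less than $\eta$, so the information never reaches $\epsilon$.

Finally, $\kappa$ strong factors along a subsequence would give a factorization of $W$ with $\kappa$ nontrivial factors. A sum of $\kappa$ independent nonconstant vectors has at least $\kappa+1$ values, which is too many. ∎

### A.2 Proof of Theorem 4.1(a)

The next lemma is a finite analogue of the Darmois–Skitovich theorem behind ICA [3]. Its proof uses the classical method of factoring generating functions [9].

**Lemma A.2:** *Let $Y_1,\ldots,Y_k$ be independent, finitely supported random vectors in a direct sum $\mathcal H_1\oplus\cdots\oplus\mathcal H_n$ of real vector spaces. If the $n$ components of $\sum_jY_j$ are independent, then so are the components of each $Y_j$.*

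**Proof:** The possible $i$'th components generate a free abelian group of finite rank. Choose a basis for it and a corresponding set of variables $z_i$. The generating function $F_j$ of $Y_j$ is then a Laurent polynomial, and the hypothesis says that $\prod_jF_j=\prod_iG_i(z_i)$.

Laurent polynomials factor uniquely up to monomials. In each variable, the difference between the largest and smallest exponent adds under multiplication. So every irreducible factor of $G_i$ involves only $z_i$, up to a monomial. It follows that $F_j=\prod_iF_{ji}(z_i)$, which means that the distribution of $Y_j$ is a product. ∎

**Lemma A.3:** *Suppose that a parallel encoder has functions $K_i$ of $\mathbf T$ with*
$$P(\mathbf a\mid\mathbf T)=\prod_i\rho_{K_i}(a_i).\tag{3}$$
*Then it is separated.*

**Proof:** Average (3) over $\mathbf T$. The tensor products of the $\rho_t$ are linearly independent, so $P(\mathbf K=\mathbf t)=\prod_iw_{t_i}$. Hence the $K_i$ are independent given $\mathbf A$, with laws $W(\cdot\mid a_i)$.

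Discard unit values of probability zero. By (3) and positivity, each remaining value has positive probability under every $\mathbf a$. Let $\mathbf a^0=(a^0,\ldots,a^0)$, and define the random function
$$Y_j(\mathbf a)=\log\frac{P(T_j\mid\mathbf a)}{P(T_j\mid\mathbf a^0)}.$$
Let $\mathcal H_i$ be the space of functions of $a_i$ that vanish at $a^0$. By (3), $\sum_jY_j$ lies in $\bigoplus_i\mathcal H_i$ and has components $v(K_i)$. These are independent given $\mathbf A=\mathbf a^0$.

Fix a possible value $y_j$ of each $Y_j$. Changing one unit at a time shows that $Y_j-y_j\in\bigoplus_i\mathcal H_i$. Let $U_{ji}$ be its components. By Lemma A.2, they are independent given $\mathbf A=\mathbf a^0$. Moreover,
$$P(T_j\mid\mathbf a)=P(T_j\mid\mathbf a^0)\,e^{y_j(\mathbf a)}\prod_ie^{U_{ji}(a_i)}.$$
This shows that $(U_{ji})_i$ is sufficient. It also shows that its law under $\mathbf a$ is a product law tilted separately in each coordinate, with $e^{y_j(\mathbf a)}$ as normalization. The components thus remain independent, and $U_{ji}$ reads only aspect $i$. Finally, $\bigotimes_jU_{ji}$ is the experiment that $\mathbf T$ induces on $A_i$, which is $W$. ∎

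For $i\notin S$, let $\mathbf T[i,\mathbf a_S]$ be the experiment that $\mathbf T$ induces on $A_i$ given $\mathbf A_S=\mathbf a_S$. For any order of the aspects, the chain rule and data processing give
$$I(\mathbf T;\mathbf A)=\sum_iI(\mathbf T;A_i\mid\mathbf A_{<i}),$$
$$I(\mathbf T;\mathbf B)=\sum_iI(B_i;\mathbf T,\mathbf B_{<i})\le\sum_iI(\mathbf T;B_i\mid\mathbf A_{<i}).$$
Therefore
$$\mathcal E_0\ge\sum_iE\,e(\mathbf T[i,\mathbf A_{<i}]).\tag{4}$$

If $W$ splits, applying the splitting to each aspect gives zero excess. Any minimizer then has $\mathcal E_0=0$, so all the experiments in (4) equal $W$, for every order. Placing $i$ first gives $P(A_i\mid\mathbf T)=\rho_{K_i}$ for some function $K_i$. Also,
$$I(A_i;\mathbf A_{<i}\mid\mathbf T)=I(\mathbf T;A_i\mid\mathbf A_{<i})-I(\mathbf T;A_i)=R-R=0.$$
So (3) holds, and Lemma A.3 applies. ∎

### A.3 The upper bound in Theorem 4.1(b)

We use the strong functional representation lemma [8]: for finite $X,Y$, one can write $Y=g(X,\Omega)$ with $\Omega$ independent of $X$ and, in bits,
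$$H(Y\mid\Omega)\le I(X;Y)+\log_2(I(X;Y)+1)+4.$$

Consider a block of $s\le m$ aspects, and let $Y$ be the result of applying $W$ to each. Take $\Omega$ independent of the whole source. Then $I(Y;\mathbf B\mid\Omega)\ge I(Y;\mathbf B)$. Some value of $\Omega$ therefore gives a function $Y'$ of the block, with at most $\kappa^s$ values, such that
$$H(Y')-\beta I(Y';\mathbf B)\le sL^*+\log m+O(1).$$

Encode $Y'$ by a binary prefix code with lengths $\lceil-\log_2(\frac12P(y)+\frac12\kappa^{-s})\rceil$. Pad the codewords to a common length, at most $s\log_2\kappa+2$, with independent fair bits. Let each position be a unit.

These units are independent given $\mathbf A$, and together they carry exactly the information in $Y'$. Moreover, $I(T_j;\mathbf A)$ is at most $\log2$ times the probability that position $j$ is not padding. Summing gives $\sum_jI(T_j;\mathbf A)\le H(Y')+2\log2$, so by (1) the multi-information is at most $2\log2$. The block thus has excess at most $\log m+O(1)$. Adding over $\lceil n/m\rceil$ disjoint blocks proves the bound. ∎

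### A.4 Proof of Theorem 4.2

We first derive two facts that hold for any $W$ and any sequence with $m\mathcal E_0/n\to0$.

As in the area theorem [1], we order the aspects by independent uniform times. Let $i$ be uniform, and let $S$ contain each other index independently with probability $\tau$. Put $\bar e(\tau)=E\,e(\mathbf T[i,\mathbf A_S])$. Averaging (4) gives $\int_0^1\bar e(\tau)\,d\tau\le\mathcal E_0/n$. Choose $\delta\to0$ slowly enough that $m\mathcal E_0/(\delta n)\to0$. Then there are
$$\tau_0\le\delta\quad\text{and}\quad\tau_1\ge1-\delta/m\quad\text{with}\quad\bar e(\tau_0),\ \bar e(\tau_1)\to0.\tag{5}$$
At both densities, $\mathbf T[i,\mathbf A_S]\to W$ in probability.

Let $J$ be the set of units of fan-in at most $m$, and let $J_S\subseteq J$ consist of those that read only aspects in $S\cup\{i\}$. Our second fact is a Shearer-type inequality (cf. [11]). At density $\tau_1$, for every $i$,
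$$E_S\,I(\mathbf T_{J_S};A_i\mid\mathbf A_S)\ge(1-\delta)\,I(\mathbf T_J;A_i\mid\mathbf A_{-i}).\tag{6}$$
To see this, note that on the left we may condition on all of $\mathbf A_{-i}$. By the chain rule, the information then equals
$$\sum_{j\in J_S}\big[H(T_j\mid\mathbf A_{-i},(T_h)_{h\in J_S,\,h<j})-H(T_j\mid\mathbf A)\big].$$
Conditioning on all earlier units of $J$ can only decrease each term. The resulting terms are nonnegative, do not depend on $S$, and sum over $J$ to $I(\mathbf T_J;A_i\mid\mathbf A_{-i})$. Each is included with probability at least $\tau_1^m\ge1-\delta$. This proves (6).

Now let $W$ be prime with $\kappa>q$. Given $\mathbf A_{S\cup\{i\}}$, the units of $J_S$ are independent of each other and of the remaining units. They are thus factors of $\mathbf T[i,\mathbf A_S]$. When this experiment is close enough to $W$, none of them is strong, since a limit of strong ones would be a nontrivial divisor with at most $q$ values. By Lemma A.1, their joint information tends to zero in probability, and hence in mean. By (6) and the independence of the aspects,
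$$I(\mathbf T_J;\mathbf A)\le\sum_iI(\mathbf T_J;A_i\mid\mathbf A_{-i})=o(n).$$
Finally, $I(\mathbf T;\mathbf A)/n$ is the mean of $I(\mathbf T[i,\mathbf A_S])$ for uniform $\tau$. It tends to $R$ because $\int\bar e\to0$. ∎

### A.5 The lower bound in Theorem 4.1(b)

If no constant $c$ exists, there is a sequence of encoders of fan-in at most $m$ with $m\mathcal E_\lambda/n\to0$. We show that $W$ then splits.

The estimates below are uniform over the lines and cubes they concern. To prove such an estimate, we take a worst case from each encoder and pass to a convergent subsequence.

**Step 1: Cluster labels.** By (5) at density $\tau_0$, we can fix a set $Z$ of aspects with $|Z|/n\to0$ and
$$\frac1n\sum_{i\notin Z}E\,e(\mathbf T[i,\mathbf A_Z])\to0.$$
(Conditioning on a small random set in this way is the pinning idea of [14].) It follows that $\frac1n\sum_{i\notin Z}I(\mathbf T;A_i\mid\mathbf A_Z)\to R$. On the other hand, all units belong to $J$, so (5) and (6) give
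$$\frac1nI(\mathbf T;\mathbf A)\le\frac1n\sum_iI(\mathbf T;A_i\mid\mathbf A_{-i})\le R+o(1).\tag{7}$$
Subtracting, we get $\frac1n\sum_{i\notin Z}I(A_i;\mathbf A_{-i}\mid\mathbf T,\mathbf A_Z)\to0$.

Let $K_i=K_i(\mathbf T,\mathbf A_Z)$ be the cluster whose posterior is nearest to $P(A_i\mid\mathbf T,\mathbf A_Z)$. By Pinsker's inequality,
$$\frac1n\sum_{i\notin Z}E\,\big\|P(A_i\mid\mathbf T,\mathbf A_{-i})-\rho_{K_i}\big\|_1\to0.$$

**Step 2: Good lines.** A *line* $\ell$ in direction $i\notin Z$ is a set of inputs obtained by fixing $\mathbf a_{-i}$. Its *weight* is $P(\ell)/n$, so the weights sum to $1-o(1)$. Call $\ell$ *good* if the expectation above, conditioned on $\mathbf A\in\ell$, is at most $\zeta$, and *bad* otherwise. We let $\zeta\to0$ slowly enough that bad lines have total weight $o(1)$. At every point $\mathbf a$ of a good line,
$$\sum_{\mathbf x}\big|P(\mathbf x\mid\mathbf a)-P(\mathbf x\mid\ell)\,r_{K_i(\mathbf x)}(a_i)\big|\le\zeta/p(a_i),\tag{8}$$
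where $\mathbf x$ ranges over the values of $\mathbf T$. We suppress $\mathbf a_Z$, which is constant along every line.

On a line, $\mathbf T$ is the product of its units. On good lines this product tends to $W$, because $W$ is the only experiment carried by $\rho_1,\ldots,\rho_\kappa$. By Lemma A.1, at most $\kappa-1$ units are strong on a good line, and their product also tends to $W$. Passing to a limit writes $W$ as a product of experiments with at most $q$ values. This completes the proof when $\lambda=0$, so from now on we assume $\lambda>0$.

We record what such limits look like. Let $X$ be a bounded family of units containing all the strong ones on a good line, and take a limit of the laws of $(X,K_i)$ at the points of the line. By (8), the limiting posterior given $(X,K_i)$ is $\rho_{K_i}$. Both $(X,K_i)$ and $X$ have information $R$, so this is also the posterior given $X$. Hence, almost surely in the limit,
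$$v(K_i)=\sum_hv_h(X_h),\tag{$*$}$$
where $v_h$ is the log-likelihood vector of the limiting unit $h$. It is nonconstant for strong units and zero for weak ones.

We call a good line on which unit $j$ is strong a *$j$-line*.

**Step 3: Moving along a line.** There is $\theta>0$ such that the following eventually hold.

(i) If a $j$-line in direction $i$ meets a good line $\ell$ in another direction, then $I(T_j;K_i\mid\mathbf A=\mathbf a')\ge\theta$ for every $\mathbf a'\in\ell$.

(ii) If $I(T_j;K_i\mid\mathbf A=\mathbf a')\ge\theta$ and the line through $\mathbf a'$ in direction $i$ is good, then it is a $j$-line.

For (i), suppose that the information tends to zero along a subsequence. Let $X$ be the strong units of the $j$-line, and take limits on that line and at $\mathbf a'$. Identity $(*)$ holds at the crossing point, with $v_j(X_j)$ nonconstant. By (8) on $\ell$ and the positivity of the $r_t$, the limiting laws of $(X,K_i)$ at the crossing point and at $\mathbf a'$ have the same support. So $(*)$ also holds at $\mathbf a'$, again with $v_j(X_j)$ nonconstant. The $X_h$ are independent there, so $E[v(K_i)\mid X_j]$ is nonconstant. This is a contradiction.

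For (ii), suppose that $j$ is weak. By $(*)$, in the limit $K_i$ is a function of other units, which are independent of $T_j$. The information therefore tends to zero.

**Step 4: Cubes.** A *cube* is a set of inputs obtained by freeing some coordinates outside $Z$ and fixing the rest. A *$j$-cube* is a cube all of whose lines are $j$-lines. Let $d$ be the least integer with $2^d>q$. We claim that eventually every $j$-cube $Q$ has dimension less than $d$, and that
$$I(T_j;\mathbf A\mid Q)=\sum_{\ell\subseteq Q}P(\ell\mid Q)\,I(T_j;\mathbf A\mid\ell)+o(1).$$

Since faces of $j$-cubes are $j$-cubes, it suffices to treat dimensions $s\le d$. Let $X$ consist of the units that are strong on some line of $Q$, and let $\mathbf K$ consist of the labels of the free directions. Take a limit of the laws of $(X,\mathbf K)$ on $Q$. By (8), the limit of
$$P(X=x,\mathbf K=\mathbf t\mid\mathbf a)\Big/\prod_ir_{t_i}(a_i)$$
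is constant along every line, and hence on $Q$. So the posterior of the free coordinates is $\prod_i\rho_{K_i}$, and all points of $Q$ give the same support. By $(*)$, each $K_i$ is a function of $X$.

Lemma A.3 now shows that the limit $X$ is a separated encoder of $s$ aspects. The restriction of $X_j$ to any line in direction $i$ is the experiment $U_{ji}$, which is therefore nontrivial. Thus $2^s\le q$, and the information in $X_j$ is $\sum_iI(U_{ji})$. This proves the claim.

**Step 5: Most $j$-lines lie in disjoint cubes.** Let $G_j(\mathbf a)$ be the set of directions of $j$-lines through $\mathbf a$. A *state* is a pair $(j,\mathbf a)$ with $G_j(\mathbf a)\ne\emptyset$. We give it mass
$$\nu(j,\mathbf a)=P(\mathbf a)\,|G_j(\mathbf a)|/n.$$
The total mass is at most $\kappa-1$. A state is *closed* if $G_j$ is constant on the cube through $\mathbf a$ with directions $G_j(\mathbf a)$. This cube is then a $j$-cube, and all its points are closed. For fixed $j$, distinct closed cubes are disjoint. We claim that the states that are not closed have mass $o(1)$.

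Let $N_j(\mathbf a)$ be the set of directions $i$ of bad lines through $\mathbf a$ with $I(T_j;K_i\mid\mathbf A=\mathbf a)\ge\theta$. The units are independent given $\mathbf a$, so
$$\sum_jI(T_j;K_i\mid\mathbf A=\mathbf a)\le\log\kappa.$$
Each bad direction thus lies in at most $\theta^{-1}\log\kappa$ of the sets $N_j(\mathbf a)$. Since bad lines have weight $o(1)$, the function $\epsilon=|N_j|/|G_j|$ on states satisfies $\int\epsilon\,d\nu=o(1)$.

Suppose that $\mathbf a$ and $\mathbf a'$ lie on a common $j$-line. By Step 3, $G_j(\mathbf a)\setminus G_j(\mathbf a')\subseteq N_j(\mathbf a')$, and symmetrically. Let $u_{\mathbf a}$ be the uniform distribution on $G_j(\mathbf a)$. If $G_j(\mathbf a)$ is the larger of the two sets, the total variation distance between $u_{\mathbf a}$ and $u_{\mathbf a'}$ is $|G_j(\mathbf a)\setminus G_j(\mathbf a')|/|G_j(\mathbf a)|$. In either case, therefore,
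$$\|u_{\mathbf a}-u_{\mathbf a'}\|_{TV}\le\epsilon(j,\mathbf a)+\epsilon(j,\mathbf a').$$

Consider the walk on states that draws a direction from $u_{\mathbf a}$ and resamples that coordinate from $p$. It is reversible with respect to $\nu$. The expected total change in $u$ over $d$ steps thus has $\nu$-integral at most $2d\int\epsilon\,d\nu=o(1)$. So, outside a set of starting states of mass $o(1)$, this expected change is uniformly $o(1)$.

Fix such a starting state $(j,\mathbf a)$. Coupling step by step, the walk agrees with probability $1-o(1)$ with one whose directions $i_1,\ldots,i_d$ are drawn independently from $u_{\mathbf a}$. Every sequence of resampled values has probability at least $(\min p)^d$. Hence, with probability $1-o(1)$, every point $\mathbf a'$ of the cube through $\mathbf a$ spanned by these directions is a state with $\|u_{\mathbf a'}-u_{\mathbf a}\|_{TV}=o(1)$.

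Each draw $i_h$ is independent of the cube spanned by the other draws. With probability $1-o(1)$, it therefore belongs to $G_j(\mathbf a')$ for all the boundedly many points $\mathbf a'$ of that cube. When this holds for every $h$, the full cube is a $j$-cube.

With probability at least $d^{-d}$, the full cube has dimension $\min(d,|G_j(\mathbf a)|)$. So eventually some cube of this dimension has all the properties above. By Step 4, $|G_j(\mathbf a)|<d$, and the cube is spanned by all of $G_j(\mathbf a)$. Any other uniform distribution is then at distance at least $1/d$ from $u_{\mathbf a}$, so $G_j$ is constant on the cube. The state is closed, as claimed.

**Step 6: Independence of the factors.** The closed cubes of unit $j$ are disjoint events determined by $\mathbf A$, so
$$I(T_j;\mathbf A)\ge\sum_{Q\text{ closed for }j}P(Q)\,I(T_j;\mathbf A\mid Q).$$
Sum over $j$, divide by $n$, and apply Step 4. The errors add up to $o(1)$, since $\nu$ has bounded mass. By Step 5, the pairs $(j,\ell)$ in which $\ell$ is a $j$-line outside the closed cubes of $j$ have total weight $o(1)$. Each information is at most $\log q$, so
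$$\frac1n\sum_jI(T_j;\mathbf A)\ge\sum_{\ell\text{ good}}\frac{P(\ell)}n\sum_{j\text{ strong on }\ell}I(T_j;\mathbf A\mid\ell)-o(1).$$

Since $\lambda>0$, we have $\mathcal I(\mathbf T)\le\mathcal E_\lambda/\lambda=o(n)$. By (1) and (7), the left side is at most $R+o(1)$. The good lines have total weight $1-o(1)$, so on some good line the inner sum is at most $R+o(1)$.

Taking a limit of the strong units on these lines gives $W=U_1\otimes\cdots\otimes U_s$, with at most $q$ values per factor and $\sum_jI(U_j)\le R=I(W)$. By (1), the $U_j$ have zero multi-information. Thus $W$ splits. ∎

### A.6 Proof of Proposition 5.1

Write $P_\rho=\sum_a\rho(a)P_a$ and
$$f(\rho)=-H(\rho)+\beta\sum_a\rho(a)D(P_a\|P_\rho).$$
Up to a constant, $e(U)$ is the mean of $f$ under $U$. Following the convex envelope method of [18], let $\langle h,\cdot\rangle$ be a linear function supporting the lower convex envelope of $f$ at $p$. The minimizers are exactly the experiments carried by the *contact points*, where $f(\rho)=\langle h,\rho\rangle$.

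Since $f$ vanishes at the vertices of the simplex, $h\le0$. Since the $P_a$ are distinct, the coefficient of $\beta$ in $f$ vanishes only at the vertices. As $\beta\to\infty$, the contact points therefore approach the vertices, and $\min f\to0$. From $\langle h,p\rangle\ge\min f$ we get $h\to0$.

Contact points are interior, because the entropy has infinite slope at the boundary and the other term is smooth. Stationarity, together with $f(\rho)=\langle h,\rho\rangle$, gives the self-consistent equations [17] in the form
$$\log\rho(a)=h_a-\beta D(P_a\|P_\rho).\tag{9}$$
A contact point near vertex $t$ thus satisfies $\rho(a)\le e^{-c'\beta}$ for all $a\ne t$, for some fixed $c'>0$. On this convex region, in the coordinates $(\rho(a))_{a\ne t}$, the Hessian of $-H$ is at least $e^{c'\beta}$ times the identity, while that of the other term is $O(\beta)$. So $f$ is strictly convex there, and there is at most one contact point near each vertex.

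A mixture with mean $p$ needs a point near every vertex. These points are linearly independent, so their weights are determined. This proves uniqueness, and (9) gives the stated limit.

Suppose that $W=U\otimes V$ with both factors nontrivial. Adding two log-likelihood vectors of $U$ to two of $V$ gives clusters with
$$v(t_1)+v(t_4)=v(t_2)+v(t_3),\qquad t_1\notin\{t_2,t_3\}.$$
If this happens for arbitrarily large $\beta$, one quadruple recurs. Dividing by $\beta$ shows that (2) is constant in $a$.

Finally, constancy of (2) is a real-analytic condition on the source, and it does not hold identically. Indeed, if one entry of $P_{t_1}$ tends to zero while the other rows stay fixed, then (2) remains bounded at $a=t_1$ and diverges at every other $a$. The condition therefore holds only on a set of measure zero. ∎
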